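# A Counting Proof of Integrality for the Merchant Subtour Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Merchant Subtour Problem (MSP) of Verweij and Aardal, in which a merchant chooses a directed cycle through a depot, and goods to ship along it without carrying them through the depot. Their main theorem concerns the linear relaxation of the problem: if the capacity and the demands are integral, then every basic feasible solution with an integral route ships integral amounts.

We prove this theorem by counting how often fractional shipments enter and leave the vehicle. The only outside fact we need is that a homogeneous linear system with fewer equations than unknowns has a non-zero solution. The proof uses no determinants, auxiliary network or induction. The total unimodularity of the fixed-route problem, on which the original proof rests, becomes a corollary of the same count. We also give a short proof that the MSP is $\mathcal{NP}$-hard.

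## 1 Introduction

A *merchant* drives a vehicle of limited capacity on a round trip from a depot. He pays for the roads he uses and earns money on the goods he delivers. The Merchant Subtour Problem (MSP) asks for the most profitable combination of a route and a load. Verweij and Aardal [12] introduced it as the pricing problem of a pickup and delivery application.

Their exact algorithm branches on the route only. This is justified by their main structural result [12, Theorem 2.3], which says that in a basic feasible solution the load is integral as soon as the route is. We give a simpler proof of that result, stated here in full as Theorem 2.3. The idea is that two different cargoes of integral weight cannot differ in just one fractional shipment, while each shipment is loaded once and unloaded once. This leaves too few tight constraints to determine the fractional shipments.

We also reprove the total unimodularity and hardness results of the same paper [12, Lemma 2.1 and Theorem 2.6]. No result of [12] is assumed.

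### 1.1 Problem Definition

Let $G=(V,A)$ be a complete directed graph with self-loops, and let $s\in V$ be the *depot*. Arc $a$ has cost $c_a\in\mathbb N$ and travel time $t_a\in\mathbb N$, both zero on self-loops. The set $K$ of *commodities* consists of ordered pairs of distinct nodes. Commodity $k$ has demand $d_k\in\mathbb N$ and yields a profit $-c_k\in\mathbb N$ per unit. The vehicle has a positive integer capacity $Q$, and the time limit is $T\in\mathbb N$.

For $k=(u,v)\in K$, let $\mathcal P_k$ consist of the simple directed paths from $u$ to $v$ on which $s$ is not an internal node, and put $\mathcal P=\bigcup_{k\in K}\mathcal P_k$. The arc set of a path or cycle $P$ is $A(P)$. For $F\subseteq\mathcal P$ and $a\in A$ we write
$$F(a)=\{P\in F\mid a\in A(P)\}.$$
For a vector $\boldsymbol y$ and an index set $S$ we write $\boldsymbol y(S)=\sum_{i\in S}y_i$.

**Definition 1.1.** A *route* is a directed cycle $C=(s=v_0,a_1,v_1,\dots,a_n,v_n=s)$, possibly the self-loop at $s$. We denote by $\mathcal P^C$ the set of paths $P\in\mathcal P$ with $A(P)\subseteq A(C)$.

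Every route has the following two properties.

(i) Each commodity has at most one path in $\mathcal P^C$, since a simple path along $C$ is determined by its first and last nodes.

(ii) The arcs of each $P\in\mathcal P^C$ are consecutive in the list $a_1,\dots,a_n$, since passing from $a_n$ to $a_1$ would make $s$ an internal node.

**Definition 1.2.** A *load* for a route $C$ is an integer vector $\boldsymbol f$, indexed by $\mathcal P^C$, such that
$$
\begin{aligned}
\boldsymbol f(\mathcal P^C(a))&\le Q &&\forall a\in A(C), &&\text{(1a)}\\
0\le f_P&\le d_k &&\forall k\in K,\ P\in\mathcal P_k\cap\mathcal P^C. &&\text{(1b)}
\end{aligned}
$$

The MSP is to find a route $C$ with $\boldsymbol t(A(C))\le T$, and a load for it, that minimise travel cost minus profit.

### 1.2 Related Literature

The proof of Verweij and Aardal has four steps:

1. A basic solution of the whole model is turned into a basic solution of (1).
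2. The matrix of (1a) is an interval matrix, and interval matrices are totally unimodular.
3. Total unimodularity survives transposition and the addition of the bounds (1b).
4. A totally unimodular system with integral right-hand side has integral vertices (see Hoffman and Kruskal [6]).

The difficulty lies in the second step, which they quote from Nemhauser and Wolsey [9] and Schrijver [10]; see also Fulkerson and Gross [5]. The usual proofs of that step invoke the criterion of Ghouila-Houri, or combine row or column subtractions with an induction on determinants. Alternatively, one can transform (1) into a network flow problem, following Veinott and Wagner [11], and use the integrality of flows. Our argument replaces all four steps by one count, applied to the tight constraints of the original model.

Comparing the number of fractional variables with the number of tight constraints is a classical technique, and we do not claim it as new. A count of two incidences per variable underlies the triangularity of transportation bases (see Dantzig [3]). The closest earlier work is that of Lau, Ravi, and Singh [8], who treat network matrices, and hence interval matrices, by the iterative method. That method selects independent tight constraints, counts to find an integral variable, fixes it, and repeats. Lemma 2.1 can be regarded as a path version of such a count. It deals with all fractional variables at once, and needs neither independent constraints nor a modified instance.

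Bärmann and Schneider [1, Section 8.4] prove integrality for interval systems by a geometric construction. Brank and Hočevar [2] use a dimension count and repeated perturbations for an interval stabbing problem. In both papers the intervals are the constraints, whereas in (1) they are the variables. Finally, Dong, Bai, Olinick, and Yu [4] show that a related backhaul problem is $\mathcal{NP}$-hard by a reduction from orienteering.

## 2 Integrality and Complexity

### 2.1 The Loading Problem

In this section we fix a route $C$. Optimising over (1) is called the *loading problem*. The following lemma is our only tool.

**Lemma 2.1.** *Let $F\subseteq\mathcal P^C$ be non-empty, and suppose that no component of $\boldsymbol g\in\mathbb R^F$ is an integer. Then there is a non-zero $\boldsymbol h\in\mathbb R^F$ such that $\boldsymbol h(F(a))=0$ for every $a\in A$ with $\boldsymbol g(F(a))\in\mathbb Z$.*

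*Proof.* Let $S_1,\dots,S_r$ be the distinct non-empty sets $F(a)$ with $\boldsymbol g(F(a))\in\mathbb Z$, in order of first appearance along $a_1,\dots,a_n$. It suffices to show that $r<|F|$, for then the system $\boldsymbol h(S_1)=\dots=\boldsymbol h(S_r)=0$ has fewer equations than unknowns. We may assume $r\ge1$. Put $S_0=S_{r+1}=\varnothing$.

Consecutive sets in $S_0,\dots,S_{r+1}$ are different and have integral $\boldsymbol g$-weight. As no single path has integral weight, they differ in at least two paths. By (ii), each path enters the sequence at most once and leaves it at most once. Hence
$$
2(r+1)\;\le\;\sum_{i=0}^{r}|S_i\,\triangle\,S_{i+1}|\;\le\;2|F|, \tag{2}
$$
where $\triangle$ denotes symmetric difference. So $r<|F|$. □

The next statement is [12, Lemma 2.1]. It is not needed for the main theorem.

**Corollary 2.2.** *The loading problem (1) has a totally unimodular constraint matrix.*

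*Proof.* Let $B$ be a non-singular square submatrix and let $\boldsymbol g$ be a column of $B^{-1}$, so that $B\boldsymbol g$ is integral. Suppose that $F=\{P\mid g_P\notin\mathbb Z\}$ is non-empty. Apply Lemma 2.1 to the restriction of $\boldsymbol g$ to $F$, and extend $\boldsymbol h$ by zeros to the other columns of $B$.

If a row of $B$ comes from (1a) for arc $a$, then $\boldsymbol g(F(a))\in\mathbb Z$, so $\boldsymbol h(F(a))=0$. If a non-zero row of $B$ comes from a bound on $f_P$, then $g_P\in\mathbb Z$, so $h_P=0$. Thus $B\boldsymbol h=\boldsymbol 0$, a contradiction. So $B^{-1}$ is integral, and $\det B\cdot\det B^{-1}=1$ gives $\det B=\pm1$. □

### 2.2 The Integer Programming Formulation

In this section we recall the formulation of [12] and prove the main theorem. Amounts are now measured in vehicle loads, so the demands are divided by $Q$ and the unit profits are multiplied by $Q$. We keep the names $\boldsymbol d$ and $\boldsymbol c_K$ for the scaled vectors.

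The variable $x_a$ indicates whether arc $a$ is used, with a self-loop marking a node that is skipped. The variable $f_P$ is the amount shipped along $P$, and $z_k$ is the total amount of commodity $k$ shipped. Let $\delta^-(v)$ and $\delta^+(v)$ be the sets of non-loop arcs entering and leaving $v$, and let $A(S)$ be the set of arcs with both ends in $S\subseteq V$. The model is
$$
\begin{aligned}
\min\quad&\boldsymbol c_A^T\boldsymbol x+\boldsymbol c_K^T\boldsymbol z &&&&\text{(3a)}\\
\text{subject to}\quad&\boldsymbol x(\delta^-(v))+x_{(v,v)}=1&&\forall v\in V,&&\text{(3b)}\\
&\boldsymbol x(\delta^+(v))+x_{(v,v)}=1&&\forall v\in V,&&\text{(3c)}\\
&\boldsymbol x(A(S)\setminus\{(v,v)\})\le|S|-1&&\forall v\in S\subseteq V\setminus\{s\},&&\text{(3d)}\\
&\boldsymbol t^T\boldsymbol x\le T,&&&&\text{(3e)}\\
&\boldsymbol f(\mathcal P_k)=z_k&&\forall k\in K,&&\text{(3f)}\\
&\boldsymbol f(\mathcal P(a))\le x_a&&\forall a\in A,&&\text{(3g)}\\
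&\boldsymbol z\le\boldsymbol d,&&&&\text{(3h)}\\
&\boldsymbol x\in\{0,1\}^A,\ \boldsymbol f\ge\boldsymbol 0,\ \boldsymbol z\ge\boldsymbol 0.&&&&\text{(3i)}
\end{aligned}
$$
The LP relaxation allows $\boldsymbol x\in[0,1]^A$. As usual, a feasible solution is *basic* if no other point satisfies all of its tight constraints with equality.

**Theorem 2.3.** (Verweij and Aardal [12, Theorem 2.3]) *Suppose that $D\in\mathbb N$ satisfies $D\boldsymbol d\in\mathbb N^K$. Then every basic feasible solution $(\boldsymbol x,\boldsymbol f,\boldsymbol z)$ of the LP relaxation of (3) in which $\boldsymbol x\in\{0,1\}^A$ has $D\boldsymbol f\in\mathbb N^{\mathcal P}$.*

*Proof.* By (3b) and (3c), the arcs with $x_a=1$ form node-disjoint cycles covering $V$. Let $C$ be the one through $s$. By (3d) the others are self-loops, so by (3g) every path with $f_P>0$ lies in $\mathcal P^C$.

Suppose that $F=\{P\in\mathcal P\mid Df_P\notin\mathbb Z\}$ is non-empty. Then $F\subseteq\mathcal P^C$. By (i), and because $0$ and $Dd_k$ are integers,
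$$
0<f_P=z_k<d_k\qquad\text{for all }k\in K\text{ and }P\in F\cap\mathcal P_k. \tag{4}
$$
If (3g) is tight for arc $a$, then
$$D\boldsymbol f(F(a))=Dx_a-D\boldsymbol f(\mathcal P(a)\setminus F)\in\mathbb Z.$$
So Lemma 2.1, with $g_P=Df_P$, gives a non-zero $\boldsymbol h\in\mathbb R^F$ with $\boldsymbol h(F(a))=0$ for all these arcs.

For each $k\in K$ and $P\in F\cap\mathcal P_k$, add $h_P$ to both $f_P$ and $z_k$. This preserves (3f) and every tight constraint (3g). The only other constraints on the altered variables are their bounds, which are not tight by (4). We have found a second point that satisfies all tight constraints with equality, so $(\boldsymbol x,\boldsymbol f,\boldsymbol z)$ is not basic. This contradiction shows that $F=\varnothing$. □

The rule that no goods pass through the depot is what allows the sequence in (2) to begin and end with the empty set, and it cannot be dropped. Take a route with three arcs and vehicle capacity one, and admit all three of its two-arc paths, each with demand one. Shipping $\tfrac12$ along each path is then a basic solution.

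### 2.3 The Complexity of the MSP

In this section we reprove [12, Theorem 2.6]. The original reduction starts from the asymmetric travelling salesman problem and needs an auxiliary lemma on large profits. A routine reduction from the directed Hamiltonian cycle problem avoids that lemma.

**Theorem 2.4.** *The MSP is $\mathcal{NP}$-hard, even if all travel costs and times are zero and the capacity, the demands and the unit profits all equal one.*

*Proof.* Deciding whether a loopless directed graph $H=(V,E)$ with $|V|\ge2$ has a Hamiltonian cycle is $\mathcal{NP}$-complete (Karp [7]). Given $H$, take $K=E$, $T=0$, any depot, and the other data as in the statement. Summing (1a) over the arcs of a route $C$ shows that the profit of any load $\boldsymbol f$ is
$$
\boldsymbol f(\mathcal P^C)\;\le\;\sum_{P\in\mathcal P^C}|A(P)|\,f_P\;\le\;|A(C)|\;\le\;|V|.
$$
If the profit is $|V|$, then all three inequalities are tight. So only one-arc paths carry goods, every arc of $C$ carries goods, and $C$ visits every node. Hence $A(C)\subseteq K=E$, and $C$ is a Hamiltonian cycle of $H$. Conversely, shipping one unit over each arc of a Hamiltonian cycle of $H$ earns $|V|$. The optimal value is therefore $-|V|$ if and only if $H$ is Hamiltonian. □

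## References

[1] A. Bärmann and O. Schneider. Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267, 2021.

[2] J. Brank and T. Hočevar. Cardinality-constrained interval stabbing problem. arXiv:2611.34089, 2026.

[3] G.B. Dantzig. *Linear Programming and Extensions*. Princeton University Press, Princeton, 1963.

[4] Y. Dong, Y. Bai, E.V. Olinick, and A.J. Yu. The backhaul profit maximization problem: Optimization models and solution procedures. arXiv:2003.12918, 2020.

[5] D.R. Fulkerson and O.A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15:835–855, 1965.

[6] A.J. Hoffman and J.B. Kruskal. Integral boundary points of convex polyhedra. In H.W. Kuhn and A.W. Tucker, editors, *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press, Princeton, 1956.

[7] R.M. Karp. Reducibility among combinatorial problems. In R.E. Miller and J.W. Thatcher, editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press, New York, 1972.

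[8] L.C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, Cambridge, 2011.

[9] G.L. Nemhauser and L.A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.

[10] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[11] A.F. Veinott, Jr. and H.M. Wagner. Optimal capacity scheduling I. *Operations Research*, 10:518–532, 1962.

[12] B. Verweij and K. Aardal. The merchant subtour problem. Manuscript, October 25, 2000.
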